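# How Narrow Is the Gap? A Doubly Exponential Lower Bound for Consistent Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The regression forest of Denil, Matheson and de Freitas examines $1+\operatorname{Poisson}(\lambda)$ of the $D$ dimensions at each node. Its consistency proof uses only the nodes where a single dimension is drawn. These nodes are exponentially rare under Breiman's rule $\lambda=D/3$, yet we show that they determine the worst case rate of convergence. With the split parameters of the original UCI experiments and the best leaf size, the risk on Lipschitz functions decays with exponent $\Theta(e^{-D/3}/D)$, whereas the minimax exponent is $2/(D+2)$. The lower bound comes from one fixed function, with uniform covariates and Gaussian noise, and holds for every leaf size and every number of trees. The exponent remains exponentially small whenever a fixed proportion of the dimensions is examined.

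## 1 Introduction

A common way to make a greedy random forest provably consistent is to force an occasional split in every dimension. Denil, Matheson and de Freitas (2014), henceforth DMF, do this by drawing $\min(1+\operatorname{Poisson}(\lambda),D)$ candidate dimensions and confining the threshold to the range of $m$ random points. From the event that only one candidate is drawn, they show that a split reduces each side of a cell, on average, by at least the fraction

$$\beta=\frac{e^{-\lambda}}{2D(m+1)}.$$

They name convergence rates as a direction for future work.

Their UCI experiments examine a third of the dimensions, which makes $\beta$ exponentially small. There is good reason to expect the true rate to be far better than $\beta$ suggests. A greedy split pursues whatever signal is visible, and when none is visible the noise picks a dimension more or less at random. Moreover, a Lipschitz function cannot attract splits to one dimension forever, since its signal there falls below the noise once the cell is thin enough.

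In this paper we show that this expectation is false. Let $\alpha$ be the best exponent for which the forest, with its leaf size and number of trees tuned, has risk $O(n^{-\alpha})$ on Lipschitz functions. For $\lambda=D/3$ and any fixed $m\ge1000$ we prove that, for all large $D$,

$$\frac{e^{-\lambda}}{12(m+1)D}\;\le\;\alpha\;\le\;C\,\frac{e^{-\lambda}}{D}.$$

The DMF argument therefore gives the right exponent up to a factor independent of the dimension. This rate corresponds to $(1/\epsilon)^{\Theta(De^{D/3})}$ samples for a small risk $\epsilon$, where a histogram needs $(1/\epsilon)^{\Theta(D)}$.

Our example hides an interaction in two dimensions and uses the others as decoys, which are exhausted one at a time. Decoys held in reserve attract cuts only near the ends of the cell, so they keep the tree away from the hidden dimensions while losing little width themselves.

## 2 Related work

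Random forests (Breiman, 2001) average randomized CART trees (Breiman et al., 1984). A positive probability of splitting each dimension, combined with a balance condition, underlies the analyses of Meinshausen (2006), Wager and Athey (2018) and Bladt and Lemvig (2026). Athey, Tibshirani and Wager (2019) adopt the Poisson device of DMF to meet this requirement. Bettinger, Portier and Saumard (2026) show that such trees can have badly shaped cells.

The closest lower bounds on the integrated risk that we know of, for smooth functions and uniform covariates, have exponents of order $1/D$. Klusowski (2021) determines the rate of the centered forest of Biau (2012). Tan, Agarwal and Yu (2022) prove the bound $n^{-2/(D+2)}$ for honest trees on additive functions. On the Boolean cube, Tan, Klusowski and Balasubramanian (2024) show that greedy forests can need $e^{\Omega(D)}$ samples. Cattaneo, Klusowski and Tian (2022) obtain subpolynomial rates for single CART trees, but these concern pointwise and uniform error.

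Several of our ingredients have precedents. Checkerboard counterexamples appear in Biau, Devroye and Lugosi (2008). Ferreira (2019) argues, heuristically and by simulation, that informative variables can distract a forest from a hidden pair. Our construction starts from that idea. The preference of CART for end cuts was observed by Breiman et al. (1984), and the link between the noise level and the useful width of a cell is central to Xu, Cai and Tan (2026). What we add is a way to schedule many decoys, and the resulting sharp exponent.

## 3 Algorithm

This section fixes notation for the DMF forest. Its parameters are $\lambda\ge0$, the range parameter $m$, the minimum leaf size $k$ and the number of trees $M$.

### 3.1 Tree construction

Each tree labels every observation as a *structure* point or an *estimation* point by an independent fair coin. The root is $[0,1]^D$. For a box $A$ we write $|A|$ for its volume, and $n_s(A)$ and $n_e(A)$ for the numbers of points of each kind in it.

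### 3.2 Leaf expansion

To expand $A$, the tree draws a uniformly random set of $\min(1+\operatorname{Poisson}(\lambda),D)$ candidate dimensions. For each of them it draws $m$ structure points of $A$ uniformly with replacement. The draws may be shared between dimensions or made separately. We rescale the side of $A$ to $[0,1]$ and write $[U,V]$ for the range of the drawn points. The candidate thresholds are the positions of the structure points of $A$ in $[U,V]$.

A split into $A'$ and $A''$ has score

$$\hat S=\frac{\sqrt{n_s(A')\,n_s(A'')}}{n_s(A)}\,\bigl|\bar Y^{A'}-\bar Y^{A''}\bigr|,$$

where the means are over structure points. The score is zero if a child has none. A split is *allowed* if both children contain at least $k$ estimation points. The tree takes the allowed candidate of largest score, breaking ties by a fixed order, and stops if there is none.

The quantity $\hat S^2$ is the usual CART reduction in squared error. DMF describe their criterion by this name, although their displayed formula omits the weights of the children. Our lower bound concerns the usual weighted criterion.

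### 3.3 Prediction

A tree predicts the mean response of the estimation points in the leaf containing the query, or zero if there are none. The forest $f_n^{(M)}$ averages $M$ trees.

## 4 Rates of convergence

Let $X$ be uniform on $[0,1]^D$ with $D\ge3$, and let $Y=f(X)+\xi$ with independent standard normal $\xi$. Let $\mathcal F_D$ be the class of $C^1$ functions with $|f|\le1$ and $\|\nabla f\|\le1$. The risk is $R_{n,k,M}(f)=\mathbb E|f_n^{(M)}(X)-f(X)|^2$.

**Definition 1.** The *exponent* $\alpha=\alpha(D,\lambda,m)$ is the supremum of the numbers $a$ for which $\inf_{k,M}\sup_{f\in\mathcal F_D}R_{n,k,M}(f)=O(n^{-a})$.

Until Theorem 8, the parameters $D,\lambda,m$ are fixed and asymptotic notation refers to $n\to\infty$.

Put $\varphi(t)=\sqrt{t(1-t)}$. The *population score* $S(t)$ of a split at relative position $t$ is $\varphi(t)$ times the absolute difference between the means of $f$ on the children. Lemma 9 in Appendix A supplies an event $\mathcal G^s$, determined by the labels and structure points, and an event $\mathcal G^e$, determined by the labels and estimation covariates. Each fails with probability smaller than any power of $1/n$. On their intersection, a box with $n|A|$ at least a fixed positive power of $n$ has the following properties, where $\Delta=(n|A|)^{-1/2}$.

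- **(C1)** In each dimension, the empirical distribution function of the relative positions of its structure points is within $\Delta n^{o(1)}$ of the uniform one.
- **(C2)** $|\hat S-S|\le\Delta n^{o(1)}$ for splits with $\min(t,1-t)\ge(\log n)^{-4}$.
- **(C3)** $n_e(A)=(1+o(1))\,n|A|/2$.

Properties (C1) and (C2) require only $\mathcal G^s$.

### 4.1 The guarantee from forced splits

We first make the DMF argument quantitative.

**Proposition 2.** *If $k=\lceil\sqrt n\,\rceil$, then $R_{n,k,M}(f)=O(n^{-\beta/6})$ uniformly in $M$ and $f\in\mathcal F_D$. Hence $\alpha\ge\beta/6$.*

*Proof.* By Jensen's inequality it suffices to treat one tree. The partition does not depend on the estimation noise. Up to a negligible term, the risk is therefore at most $1/k+\mathbb E\min(4,\operatorname{diam}^2)$, where the diameter is that of the leaf containing $X$.

Condition on data in $\mathcal G^s\cap\mathcal G^e$ and put $L=\lfloor(\log_2n)/8\rfloor$. Let $E_l$ be the event that $X$ lies in a cell of depth $l$ with volume at least $n^{-1/4}$. There are fewer than $2^{L+1}$ cells of depth at most $L$, so $X$ lies in one of smaller volume with probability at most $2n^{-1/8}$. On $E_l$, property (C3) allows every split with position in $[n^{-1/8},1-n^{-1/8}]$. By (C1), the cell then stays unsplit with probability $O(n^{-1/8})$. Thus $\mathbb P(E_L^c)=O(n^{-1/8}\log n)$.

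Fix a dimension, and let $h_l$ be the corresponding side length at depth $l$. This dimension is the only candidate with probability $e^{-\lambda}/D$. Averaging over $X$, a cut at $t\in[U,V]$ multiplies $h_l^2$ by

$$t^3+(1-t)^3\le\max(t,1-t)\le\max(V,1-U).$$

For $m$ uniform points the last expression has mean $(2m+1)/(2m+2)$ (DMF, Lemma 6). Using (C1),

$$\mathbb E[h_{l+1}^2;E_{l+1}]\le(1-\beta+o(1))\,\mathbb E[h_l^2;E_l].$$

The risk is at most $n^{-\beta/(8\log2)+o(1)}+O(n^{-1/8}\log n)$. This suffices because $8\log2<6$ and $\beta\le1/4$. ∎

### 4.2 Schedules

Write $x=(z_1,z_2,y_0,\dots,y_{T-1})$ with $T=D-2$. We call the dimensions $y_r$ *decoys*. In stage $i$ of the construction, the decoys $r\ge i$ will be *active*, and the tree will cut the active candidate of smallest index.

Let $\pi_j$ be the probability that a given set of $j$ dimensions contains no candidate, and put $s_j=\pi_j-\pi_{j+1}$. Then $s_j$ is the probability that decoy $i+j$ is the first active candidate.

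A cut at $t$ lowers the logarithm of the volume of the cell containing $X$ by $H(t)=-t\log t-(1-t)\log(1-t)$ on average. For the range $[U,V]$ of $m$ uniform points, define

$$\mu=\mathbb E\max_{U\le t\le V}H(t),\qquad \mu'=H\Bigl(\min\Bigl(\frac12,\frac3{2m+2}\Bigr)\Bigr),\qquad \kappa=\min(1,\mu'/\mu).$$

Note that $\mu>0$, that $(1-2^{1-m})\log2\le\mu\le\log2$, and that $\kappa<1$ implies $m\ge3$. Put $w_0=1$ and $w_j=\kappa s_j/s_0$ for $j\ge1$.

**Definition 3.** A *schedule* is a sequence $1=\ell_0>\ell_1>\dots>\ell_T>0$ such that

$$\sum_{i=0}^r w_{r-i}(\ell_i-\ell_{i+1})<\frac{\ell_{r+1}}2\qquad(0\le r<T).\tag{1}$$

Its *cost* is $\Gamma=3\ell_T+2\gamma$, where

$$\gamma=\frac1{s_0\mu}\sum_{i=0}^{T-1}\pi_{T-i}(\ell_i-\ell_{i+1}).$$

Stage $i$ will reduce the number of points in the cell from about $n^{\ell_i}$ to about $n^{\ell_{i+1}}$. Condition (1) keeps decoy $r$ wider than the noise level $n^{-\ell_{r+1}/2}$ for as long as it is active.

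Fix a schedule. Take $\epsilon>0$ so small that (1) still holds with $(3T+8)\epsilon$ added to its left side. In particular $\ell_T>22\epsilon$. Refine the schedule to a sequence $1=b_0>\dots>b_J=\ell_T$ with gaps at most $\epsilon$. *Round* $d\in\{1,\dots,J\}$ belongs to stage $i$ if $\ell_i\ge b_{d-1}>b_d\ge\ell_{i+1}$.

### 4.3 The regression function

For each large integer $\nu$ we build a function $F_\nu$ for the sample sizes $N\le n<2N$, where $N=2^\nu$. Put

$$\tau=\nu^{-3},\qquad\delta=N^{-\ell_T/2-\epsilon},\qquad\delta'=\delta N^{-\epsilon}.$$

**Signals.** An *instruction* for round $d$ of stage $i$ is a vector $a=(a_r)_{i\le r<T}$ of nonnegative multiples of $\epsilon$ with

$$a_r\le b_d/2-(3T+6)\epsilon.\tag{2}$$

The entry $a_r$ records that decoy $r$ has width about $N^{-a_r}$. The set of instructions is finite, nonempty and independent of $N$.

Put $\sigma_r=N^{-b_d/2+3\epsilon(T-r)}$ and $g_{d,a}(y)=\sum_{r\ge i}g_r(y_r)$, where

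$$g_r(y_r)=\begin{cases}\sigma_rN^{a_r}y_r&\text{if }r=i\text{ or }\kappa=1\quad\text{(a ramp)},\\ \sigma_rN^{2\epsilon}\sin(N^{a_r+2\epsilon}y_r)&\text{otherwise}\quad\text{(a wave)}.\end{cases}$$

By (2), both $|g_r|$ and $|g_r'|$ are at most $N^{-2\epsilon}$.

**Squares.** For a closed square $Q$ in the $z$-plane, let $Q/c$ denote the concentric square whose side is $c$ times smaller. Fix a smooth function $\vartheta:\mathbb R\to[-1,1]$ that vanishes outside $[-1,1]$, equals $1$ on $[-1/4,1/4]$ and has integral zero. Let $\psi_Q$ be $\vartheta(z_1)\vartheta(z_2)$, translated and scaled to $Q$. Then $\psi_Q=1$ on $Q/4$, and $\psi_Q$ integrates to zero along every horizontal or vertical line.

Choose a square $Q_0\subset(0,1)^2$ of side $\nu^{-2}$, disjoint from those chosen for other $\nu$. We form a finite tree of squares with root $Q_0$, in which the children of $Q$ are disjoint subsquares of $Q/8$. Each square carries a function $G_Q(y)$.

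- The root has $G_{Q_0}=-N^{-\epsilon}$.
- For $1\le d\le J$, each square of generation $d-1$ has one child for every instruction $a$ for round $d$. This child has $G_Q=-N^{-\epsilon}+g_{d,a}$.
- Each square of generation $J$ has one child, with $G_Q=-\delta'$.
- That child has one child, called a *peak*, with side $\delta$ and $G_Q=0$.

Except for peaks, the ratio of the side of a child to that of its parent is chosen independently of $N$. Writing $Q^-$ for the parent of $Q$, define

$$F_\nu(z,y)=\psi_{Q_0}(z)^2G_{Q_0}+\sum_{Q\ne Q_0}\psi_Q(z)\bigl(G_Q(y)-G_{Q^-}(y)\bigr),\qquad f=\sum_{\nu\ge\nu_0}F_\nu.$$

We say that a cell is *at* $Q$ if its projection $Z$ on the $z$-plane satisfies $Q/8\subset Z\subset Q/4$.

**Proposition 4.** *If $\nu_0$ is large, then:*

1. *$f\in\mathcal F_D$ and $f\le0$.*
2. *$f=0$ when $z\in P/4$ for a peak $P$, and $f\le-\delta'$ when $z\in Q_0/4$ lies in no peak.*
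3. *In a cell at a square $Q$ of generation $1,\dots,J$, every split has the same population score for $f$ as for $G_Q$.*

*Proof.* The number of terms in $F_\nu$ is bounded. A peak contributes a gradient of order $\delta'/\delta=N^{-\epsilon}$, and every other term has $C^1$ norm $O(\nu^2N^{-\epsilon})$. The $F_\nu$ have disjoint supports, so $f\in\mathcal F_D$ for large $\nu_0$.

If $Q\ne Q_0$ is the smallest square containing $z$, the sum telescopes to

$$f=G_{Q^-}+\psi_Q(G_Q-G_{Q^-}).$$

In generations $1,\dots,J$ this is at most $-N^{-\epsilon}+3TN^{-2\epsilon}\le-\delta'$. In the last two generations $G_Q\ge G_{Q^-}$, so it is at most $G_Q$, with equality where $\psi_Q=1$. On the rest of $Q_0$ we have $f=-N^{-\epsilon}\psi_{Q_0}^2$. This proves the first two claims.

In a cell at $Q$, the difference $f-G_Q$ is the sum of the terms indexed by proper descendants $Q'$ of $Q$. A split leaves at least one of the two $z$-sides intact, and that side contains the projection of $Q'$. Each such term therefore integrates to zero over each child. ∎

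### 4.4 An unfavorable path

Let $N\le n<2N$, and condition on labels and structure points in $\mathcal G^s$. The *free path* is the sequence of cells containing $X$ when the tree is grown with the same random draws but without the leaf size constraint. It does not involve the estimation covariates. Given the path so far, $X$ is uniform on the current cell.

Define the *level* of $A$ as $1+\log_N|A|$. Put $u_r=-\log_Nh_r$, where $h_r$ is the side length in dimension $y_r$. We ask the path to obey the following script, starting with $Q=Q_0$. In round $d$ of stage $i$:

1. **Select.** Round $(u_r)_{r\ge i}$ up to multiples of $\epsilon$. If the result is not an instruction, the script aborts. Otherwise replace $Q$ by the corresponding child.
2. **Steer.** Make four steps, one for each edge of $Q$. A step *succeeds* if the appropriate $z$-dimension is the only candidate, all $m$ drawn coordinates lie strictly between the corresponding edges of $Q/8$ and $Q/4$, and $X$ falls on the side containing $Q/8$.
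3. **Run.** While the level exceeds $b_d$, make *greedy* steps. A step *succeeds* if some active decoy is a candidate and every candidate dimension has $[U,V]\subset[\tau,1-\tau]$. When $m\ge2$ we also require $V-U\ge\tau$ in each candidate dimension.

Let $\mathcal S$ be the event that all steps succeed and the script does not abort.

Before steering, the projection of the cell contains $Q$, and after four successes the cell is at $Q$. Since $Q$ has side of order $\nu^{-2}$, all candidate thresholds of a successful steering step also lie in $[\tau,1-\tau]$. Each successful step thus multiplies the volume by a factor in $[\tau,1-\tau]$. The script terminates, and all levels are at least $\ell_T-o(1)$. By (C1), the conditional success probability is at least

$$\frac{e^{-\lambda}}D\,(c\nu^{-2})^{m+1}=N^{-o(1)}\tag{3}$$

for a steering step, with a constant $c>0$. For a greedy step in stage $i$ it is

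$$(1-\pi_{T-i})(1-O(\tau)).\tag{4}$$

**Proposition 5.** *Condition on the past and on the success of a greedy step in stage $i$. The cut is made in the active candidate of smallest index. This is decoy $i+j$ with probability $s_j/(1-\pi_{T-i})+o(1)$. Given the decoy, the decrease in $\log|A|$ has mean $\mu+o(1)$ for a ramp and at most $\mu'+o(1)$ for a wave. Its second moment is at most $2$. All error terms are uniform.*

*Proof.* The level has fallen by less than $\epsilon$ since the round began, so $|u_r-a_r|\le\epsilon$ for every active decoy. By Proposition 4, all other dimensions have population score zero. A ramp has

$$S(t)=\sigma_rN^{a_r}h_r\cdot\varphi(t)/2.$$

For a wave, put $\Omega=N^{a_r+2\epsilon}h_r\in[N^\epsilon,N^{3\epsilon}]$ and let $\theta$ be its phase at the left end of the side. Integration gives

$$S(t)=\frac{\sigma_rN^{2\epsilon}}\Omega\cdot\frac{|\cos(\theta+\Omega t)-c(t)|}{\varphi(t)},\qquad c(t)=(1-t)\cos\theta+t\cos(\theta+\Omega).$$

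In both formulas the first factor lies in $[\sigma_rN^{-\epsilon},\sigma_rN^\epsilon]$.

The second factor for a wave is at most $W(t)=(1+|c(t)|)/\varphi(t)$. Its period $2\pi/\Omega$ is $o(\tau)$. By (C1), consecutive thresholds are at most $N^{-b_d/2+o(1)}=o(1/\Omega)$ apart. Within one period of either endpoint of $[U,V]$, the cosine therefore comes within $o(1)$ of both $1$ and $-1$ at candidate thresholds. So some candidate has second factor at least $(1-o(1))W^*$, where $W^*=\max(W(U),W(V))\ge2$.

For either kind of signal, the best candidate in decoy $r$ thus has population score between $\sigma_rN^{-\epsilon-o(1)}$ and $\sigma_rN^{\epsilon+o(1)}$. We have $\sigma_{r+1}=\sigma_rN^{-3\epsilon}$, and the error in (C2) is at most $N^{-b_d/2+o(1)}\le\sigma_rN^{-3\epsilon+o(1)}$. Hence the first active candidate wins. Given the candidate set, the conditions on the ranges fail with probability $O(\tau)$, which gives the stated probabilities.

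Let $\hat t$ be the chosen position. For a ramp, $\varphi(\hat t)\ge\max_{[U,V]}\varphi-o(1)$. Since $H$ is a continuous increasing function of $\varphi$, property (C1) gives $\mathbb EH(\hat t)=\mu+o(1)$.

For a wave, $W(\hat t)\ge(1-o(1))W^*$. Let $\bar\varphi$ be the affine function agreeing with $\varphi$ at $U$ and $V$. Convexity gives $1+|c(t)|\le W^*\bar\varphi(t)$ on $[U,V]$. Since $\varphi''\le-2$, we also have $\varphi(t)-\bar\varphi(t)\ge(t-U)(V-t)$. Using $\varphi\le1/2$,

$$W(t)\le W^*\bigl(1-2(t-U)(V-t)\bigr).$$

So $\hat t$ is within $o(1)$ of $U$ or $V$. The function $H^*(t)=H(\min(t,1/2))$ is concave and nondecreasing, and $H(\hat t)\le H^*(\max(U,1-V))+o(1)$. For uniform points,

$$\mathbb E\max(U,1-V)=\frac2{m+1}-\mathbb E\min(U,1-V)=\frac3{2m+2}.$$

Jensen's inequality now gives $\mathbb EH(\hat t)\le\mu'+o(1)$. Finally, $t\log^2t+(1-t)\log^2(1-t)\le2$ bounds the second moment. ∎

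The next proposition shows that following the whole script costs only a factor $N^{-\gamma}$ in probability.

**Proposition 6.** *Uniformly on $\mathcal G^s$, we have $\mathbb P(\mathcal S)\ge N^{-\gamma-o(1)}$.*

*Proof.* Let $\mathbb P^*$ be the law of the process in which each step, in turn, is conditioned to succeed. Then $\mathbb P(\mathcal S)$ is the $\mathbb P^*$-expectation of the product of the conditional success probabilities, on the event that the script does not abort.

Consider any moment up to the $L$th greedy step, where $L=\lceil2\log N/(s_0\mu)\rceil$. Let $K_i$ be the number of greedy steps made so far in stage $i$, and let $\Lambda_{i,r}$ be the decrease of $\log h_r$ in those steps. Subtracting conditional means from the increments of $\Lambda_{i,r}$ gives a martingale of variance at most $2L$. By Doob's inequality, with $\mathbb P^*$-probability $1-o(1)$, all these martingales stay below $(\log N)^{2/3}$ in absolute value. On that event, Proposition 5 gives

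$$\Lambda_{i,i}=\frac{K_is_0\mu}{1-\pi_{T-i}}+o(\log N),\qquad\Lambda_{i,r}\le w_{r-i}\Lambda_{i,i}+o(\log N)\quad(r\ge i).$$

The script also ensures $\Lambda_{i,i}\le(\ell_i-\ell_{i+1})\log N+\log(1/\tau)$. Therefore

$$K_i\le\Bigl(\frac{(1-\pi_{T-i})(\ell_i-\ell_{i+1})}{s_0\mu}+o(1)\Bigr)\log N.\tag{5}$$

These bounds sum to less than $L$, so the script ends before the $L$th greedy step.

Decoy $r$ is cut only in stages $i\le r$. By (1) and the choice of $\epsilon$, at all times

$$u_r\le\sum_{i\le r}w_{r-i}(\ell_i-\ell_{i+1})+o(1)\le\ell_{r+1}/2-(3T+7)\epsilon.$$

While decoy $r$ is active we have $b_d\ge\ell_{r+1}$. The rounded vector thus satisfies (2), and the script never aborts.

There are $4J$ steering steps. By (3), (4), (5) and the inequality $\log(1-\pi)\ge-\pi/(1-\pi)$, the product of the success probabilities is at least

$$N^{-o(1)}(1-O(\tau))^L\prod_i(1-\pi_{T-i})^{K_i}\ge N^{-\gamma-o(1)}.\qquad∎$$

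### 4.5 From one path to the forest

Errors in one tree could in principle be cancelled by other trees. They cannot be cancelled in expectation at a maximum of $f$, where every tree is biased downwards.

**Proposition 7.** *For every schedule and every $\Gamma'>\Gamma$ there is an $f\in\mathcal F_D$ such that $\inf_{k,M}R_{n,k,M}(f)\ge n^{-\Gamma'}$ for all large $n$.*

*Proof.* Use the function above, with $15\epsilon\le\Gamma'-\Gamma$. For one tree, let $\bar f(X)\le0$ be the mean of $f$ over the estimation points in the leaf containing $X$, or zero if there are none. The trees are identically distributed, and their partitions are independent of the estimation noise. By the Cauchy–Schwarz inequality,

$$R_{n,k,M}(f)^{1/2}\ge\mathbb E\bigl[f(X)-f_n^{(M)}(X);\,f(X)=0\bigr]=\mathbb E\bigl[|\bar f(X)|;\,f(X)=0\bigr].\tag{6}$$

Let $\mathcal P$ be the event that the $z$-coordinates of $X$ lie in $P/4$ for some peak $P$ of $F_\nu$. On $\mathcal P$ we have $f(X)=0$.

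*Suppose first that $k<N^{1-\epsilon}$.* On $\mathcal S$, the projection of the last cell contains a peak. Hence

$$\mathbb P(\mathcal G^s\cap\mathcal S\cap\mathcal P)\ge N^{-\gamma-o(1)}\delta^2.$$

On this event, let $A^*$ be the first cell of the scripted path with $n|A^*|<k\tau^{-2}$, or the last cell if there is none. At every earlier cell, each candidate child has volume at least $k/(n\tau)$ and level at least $\ell_T-o(1)$. On $\mathcal G^e$, property (C3) shows that all these splits are allowed. The actual tree therefore contains $A^*$, and the leaf containing $X$ is a subset of $A^*$.

The cell $A^*$ is not reached before the first four steps are complete, since $n\tau^4\ge k\tau^{-2}$. Its projection lies in $Q_0/4$ and has area $N^{-o(1)}$, because it contains $Q/8$ for the last square $Q$ of the script.

Condition on the labels, the structure points, the random draws and $X$. These determine $A^*$ and leave the estimation covariates independent and uniform. The expected number of estimation points of $A^*$ that lie over peaks is at most

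$$n|A^*|\,\delta^2N^{o(1)}\le\max(k\tau^{-2},2N^{\ell_T})\,N^{-\ell_T-2\epsilon+o(1)}=o(k),$$

uniformly in $k$. By Markov's inequality, with conditional probability $1-o(1)$ there are at most $k/2$ of them. The leaf has at least $k$ estimation points, so Proposition 4 gives $|\bar f(X)|\ge\delta'/2$. The probability that $\mathcal G^e$ fails is negligible. Thus (6) is at least

$$N^{-\gamma-o(1)}\delta^2\delta'=N^{-\Gamma/2-4\epsilon-o(1)}.$$

*Now suppose that $k\ge N^{1-\epsilon}$.* On $\mathcal G^e$, every leaf has volume at least $N^{-\epsilon}/2$, and so all its sides are at least this long. On $\mathcal P$, the $z$-coordinates of $X$ lie in $Q_0/8$. The part of its leaf over $Q_0/4$ is then a box of volume at least $N^{-3\epsilon}/8$, which contains at least $N^{1-3\epsilon}/20$ estimation points.

By Lemma 9, only $O(N\delta^2+\log^4N)=o(N^{1-3\epsilon})$ estimation points lie over peaks of $F_\nu$. Hence $|\bar f(X)|\ge\delta'N^{-3\epsilon}/50$. Since $\mathbb P(\mathcal P)\ge\delta^2/16$, the quantity (6) is at least $N^{-3\ell_T/2-7\epsilon-o(1)}$.

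In both cases the risk is at least $N^{-\Gamma-14\epsilon-o(1)}\ge n^{-\Gamma'}$. ∎

It remains to choose a cheap schedule, which gives the main result.

**Theorem 8.** *Fix $p\in(0,1]$ and $m\ge1$, and let $\lambda=pD$. Suppose that $\rho\in[e^{-p},1)$ satisfies*

$$1+\kappa\,\frac{1-p}{\rho-(1-p)}<\frac\rho{2(1-\rho)}.\tag{7}$$

*Then there is a constant $C=C(p,m,\rho)$ such that, for every large $D$, some $f\in\mathcal F_D$ has*

$$\inf_{k,M}R_{n,k,M}(f)\ge n^{-C\rho^D/D}\qquad\text{for all large }n.$$

*In particular:*

**(a)** *If $p=1/3$ and $m\ge1000$, or if $p<\log(3/2)$ and $m$ is large enough in terms of $p$, then for all large $D$*

$$\frac{e^{-\lambda}}{12(m+1)D}\le\alpha\le C\,\frac{e^{-\lambda}}D.$$

**(b)** *For every $p\in(0,1]$ and every $m\ge1$, we have $\limsup_{D\to\infty}\alpha^{1/D}\le1-p/3$.*

*Proof.* Lemma 11 in Appendix A provides a schedule of cost $O(\rho^D/D)$, and Proposition 7 gives the first assertion.

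In (a), the left inequality is Proposition 2. For the right inequality take $\rho=e^{-p}$. If $p<\log(3/2)$, the right side of (7) exceeds $1$, while $\kappa\to0$ as $m\to\infty$. If $p=1/3$ and $m\ge1000$, then $\mu'\le H(3/2002)<0.0113$ and $\mu>0.69$, so $\kappa<0.017$. The left side of (7) is then less than $1+0.017\cdot13.4<1.23$, and the right side exceeds $1.26$.

For (b), note that (7) with $\kappa$ replaced by $1$ is equivalent to $\rho>1-p/3$, and that $1-p/3\ge e^{-p}$. ∎

## 5 Discussion

DMF single out two design choices: how splits are selected, and how the data are divided. Theorem 8 bears on both.

Examining many dimensions has a large price in the worst case. With $\lambda=0$, Proposition 2 gives an exponent of order $1/D$ for fixed $m$, as for the centered forest. With $\lambda=D/3$ and $m=1000$, the exponent is smaller by a factor of order $e^{D/3}$.

Dividing the data afresh in each tree does not remove this price. Inequality (6) involves only the law of one tree, so the lower bound is the same whether the division is made per tree or once for the forest. It does use the division, and we make no claim about Breiman's original algorithm.

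Additional smoothness does not remove the exponential loss either. Fix an integer $s\ge1$ and run the construction with $\kappa$ replaced by $1$, so that all signals are ramps, and with $\delta'=\delta^sN^{-\epsilon}$. All derivatives of $F_\nu$ up to order $s$ are then at most $N^{-\epsilon+o(1)}$, and the term $3\ell_T$ in the cost becomes $(s+2)\ell_T$. Thus Theorem 8(b) also holds for functions whose derivatives up to order $s$ are bounded by $1$.

The bounds in Theorem 8(a) match in $D$, but we have not determined the dependence on $m$. For $p\ge\log(3/2)$, condition (7) admits any fixed $\rho>2/3$ once $m$ is large, and we do not know whether $2/3$ is the right base. Finally, the example is adversarial and the bound applies to very large $n$, so it does not conflict with the good performance that DMF report.

## 6 Conclusion

We have determined, up to a factor independent of the dimension, the worst case exponent of the DMF forest under Breiman's rule for the number of candidates. It has the order of the probability that a given dimension is the sole candidate. A substantially better guarantee for this algorithm must therefore assume more about the regression function than a Lipschitz condition. Tuning the leaf size or adding trees cannot provide one.

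## A Technical results

The first lemma is a crude form of standard uniform concentration. See Wager and Walther (2015) for sharper bounds.

**Lemma 9.** *For a box $B$ with any choice of open or closed faces, put $e(B)=(1+\sqrt{n|B|})\log^2n$. Let $\mathcal G^s$ be the event that, for all $B$,*

$$\Bigl|n_s(B)-\frac{n|B|}2\Bigr|\le e(B),\qquad\Bigl|\sum_{\text{structure }X_i\in B}Y_i-\frac n2\int_Bf\Bigr|\le e(B).$$

*Let $\mathcal G^e$ be the event that the first inequality holds for $n_e$ and all $B$. Both events fail with probability $O(n^{-a})$ for every $a$, uniformly in $f\in\mathcal F_D$. They imply (C1)–(C3).*

*Proof.* Consider the counts and the sums of $1+f(X_i)$ over structure points. These are sums of independent variables in $[0,2]$, with total variance at most $4n|B|$. For fixed $c>0$, Bernstein's inequality bounds the probability of a deviation $c\,e(B)$ by $2e^{-c'\log^2n}$. Take a union bound over boxes with corners on the grid of mesh $1/n$.

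Any box lies between two grid boxes, the inner one possibly empty, whose volumes differ by at most $2D/n$. The sums are monotone in the box. Taking $c$ small therefore bounds all these deviations by $e(B)/4$ for every box.

Given the covariates and labels, boxes cut out at most $(n+1)^{2D}$ sets of structure points. The noise sum over each is normal with variance $n_s(B)$. By another union bound, all these sums are at most $\frac14\sqrt{n_s(B)}\log n\le e(B)/2$ in absolute value, with the required probability.

Property (C3) is immediate. Property (C1) follows by applying the count bound to $A$ and to its parts below each threshold. For (C2), both children have volume at least $|A|(\log n)^{-4}$. Their mean responses and their shares of the structure points are thus within $\Delta n^{o(1)}$ of the population values. The score is an $n^{o(1)}$-Lipschitz function of these quantities on the relevant range. ∎

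In the remaining lemmas $\lambda=pD$ with $p\in(0,1]$ fixed, $q=1-p$, and asymptotic notation refers to $D\to\infty$.

**Lemma 10.** *For fixed $j$ we have $\pi_j\to q^j$. Moreover, with $\eta=p^2/16$,*

$$\pi_j\le2e^{-(p+\eta)j}\quad(j\le D/2),\qquad\sum_{D/2<j<D}\pi_je^{pj}=O(1/D).$$

*Proof.* The number of candidates divided by $D$ tends to $p$ in probability, which gives the limit. The first inequality is trivial for $j=0$. For $1\le j<D$ put $a=D-j$. Then

$$\pi_j=\sum_{l=0}^{a-1}e^{-\lambda}\frac{\lambda^l}{l!}\prod_{i=0}^l\frac{a-i}{D-i},\qquad\frac{a-i}{D-i}=\frac aD\Bigl(1-\frac{ij}{a(D-i)}\Bigr)\le\frac aD\,e^{-ij/(aD)}.$$

Let $P\sim\operatorname{Poisson}(pa)$. The Chernoff bound $\mathbb P(P<pa/2)\le e^{-pa/8}$ gives

$$\pi_je^{pj}\le\frac aD\,\mathbb E\,e^{-jP^2/(2aD)}\le\frac aD\bigl(e^{-pa/8}+e^{-p^2aj/(8D)}\bigr)\le\frac{2a}D\,e^{-2\eta aj/D}.$$

For $j\le D/2$ this is at most $2e^{-\eta j}$. For $j>D/2$ it is at most $(2a/D)e^{-\eta a}$, whose sum over $a$ is $O(1/D)$. ∎

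**Lemma 11.** *If $\rho\in[e^{-p},1)$ satisfies (7), then for all large $D$ there is a schedule of cost $O(\rho^D/D)$.*

*Proof.* The function

$$\Phi(x)=\frac{2(1-x)}x\Bigl(1+\frac{\kappa q}{x-q}\Bigr)$$

is continuous and decreasing on $(q,1)$, and (7) says that $\Phi(\rho)<1$. Choose $\rho_1$ and $\zeta$ with

$$\max(q,e^{-p-\eta})<\rho_1<\rho,\qquad\Phi(\rho_1)<\zeta<1.$$

By Lemma 10 we have $s_0\to p$, and $w_j\to\kappa q^j$ for fixed $j\ge1$. Also $w_j\le\pi_j/s_0$. Dominated convergence gives, for $x\in\{\rho_1,\rho\}$,

$$\frac{2(1-x)}x\sum_{j\le D/2}w_jx^{-j}\to\Phi(x)<\zeta.$$

Lemma 10 also gives $\sum_{D/2<j<T}w_j\rho^{-j}\le C_1/D$ for a constant $C_1$. For large $D$, both values of $x$ and all $r<T$, it follows that

$$2\sum_{i=0}^rw_{r-i}(x^i-x^{i+1})\le\zeta x^{r+1}+\frac{2C_1}D\rho^r.\tag{8}$$

Fix $B>2C_1/((1-\zeta)\rho)$, and for $D>B$ put

$$\ell_i=\Bigl(1-\frac BD\Bigr)\rho_1^i+\frac BD\,\rho^i.$$

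This sequence is positive and decreasing, with $\ell_0=1$. The corresponding convex combination of the inequalities (8) gives

$$2\sum_{i=0}^rw_{r-i}(\ell_i-\ell_{i+1})\le\zeta\ell_{r+1}+\frac{2C_1}D\rho^r<\ell_{r+1},$$

so the sequence is a schedule.

Since $\rho_1<\rho$, we have $\ell_T=O(\rho^D/D)$. To bound $\gamma$, use $\ell_{T-j}\le\rho_1^{-j}\ell_T$ for $j\le D/2$ and $\ell_{T-j}\le\rho^{T-j}$ otherwise. Lemma 10 then gives

$$s_0\mu\gamma\le\sum_{j=1}^T\pi_j\ell_{T-j}\le\ell_T\sum_{j\le D/2}\pi_j\rho_1^{-j}+\rho^T\sum_{D/2<j\le T}\pi_je^{pj}=O(\rho^D/D).\qquad∎$$
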